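# Locality and Time Invariance Do Not Make Continuous Patrolling Easy

Claude

*Autonomous unpublished manuscript*

## Abstract

Mobile sensors that monitor a changing environment must patrol it continuously. The value of their observations is commonly modelled by a non-decreasing submodular function with two further properties. Observations far apart in space are independent (*locality*), and so are observations at least $\tau$ steps apart in time (*temporality*). It is natural to hope that these properties allow near-optimal patrols to be computed efficiently.

We prove that they do not, even when distinct locations are completely independent, all valuable locations are identical, and values are invariant under shifts in time. Take any connected undirected layout graph of diameter $\Delta$ and at most $\sqrt{\Delta}$ agents. Let $D=\min(\tau,\Delta)$, and consider a discounted or finite-horizon objective that looks at least $D$ steps ahead. For algorithms that access values through an oracle and run in time $Q$, where $Q$ is at least quasi-polynomial in the size of the problem, the best approximation ratio is
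$$\Theta\left(1+\frac{\log D}{\log\log Q}\right).$$
This is the same ratio that can be achieved with no locality at all.

The lower bound is our main contribution. It also covers polynomial-time algorithms and the long-run average objective. For functions given by explicit programs, we show that a single agent on a path admits no polynomial-time constant-factor approximation unless $\mathrm{NP}=\mathrm{RP}$. The hard functions are specially constructed, and we make no claim about narrower classes such as Gaussian entropies.

*Keywords:* Patrolling, Information Gathering Agents, Submodularity, Hardness of Approximation, Query Complexity

## 1. Introduction

A team of vehicles that tracks a gas leak or a flood cannot stop after one survey, because its measurements become stale. Stranders et al. (2013) formalised this task as *continuous patrolling*. Agents move on a graph, and their observations are scored by a submodular function that satisfies locality and temporality. Their algorithm exploits both properties by patrolling small clusters separately and concatenating the results. Its multi-agent guarantee of 63% is relative to the best patrols of that particular form.

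This leaves a basic question open. Do locality and temporality allow an efficient algorithm to come within a constant factor of the *true* optimum?

There are good reasons to expect so. Suppose that locality holds in its strongest form, so that distinct locations are independent. If the environment is static, the problem is orienteering, which has a constant-factor approximation. If it is dynamic but every location is one step from every other, a greedy algorithm achieves a constant factor. The standard hardness results for submodular path planning do not apply, because they rely on dependencies between distant locations. Furthermore, the statistics of a monitored phenomenon often do not change over time, which rules out difficulties caused by deadlines.

In this paper, we show that the answer is nevertheless negative. We call a value function *plain* if its locations are independent, its valuable locations are identical, and it is invariant under shifts in time. A plain function cannot favour any particular moment. We show that it can still favour a secret *rhythm* of visits, while remaining submodular and revealing almost nothing about that rhythm. We then arrange the locations so that travel forces visits to come in bursts at $h$ nested time scales. A patrol that knows the rhythm loses almost nothing to redundancy. One that does not loses a factor of $\Omega(h)$.

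In more detail, our contributions are as follows:

- **An unconditional lower bound on every undirected layout** (Theorem 1). For $M$ agents on a connected graph of diameter $\Delta$, let $D=\min(\tau,\lfloor\Delta/M\rfloor)$, and suppose that the objective looks $D$ steps ahead. Every randomised algorithm with an oracle budget $Q\ge D$ has ratio $\Omega(\log D/\log\log Q)$ on plain functions. A constant ratio therefore requires a budget of $\exp(D^{\Omega(1)})$.
- **Hardness for explicit functions** (Theorem 2). For one agent on a path and a plain function given by a program, no constant ratio is achievable in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Under the randomised Exponential Time Hypothesis, the ratio is $\Omega(\log\tau/\log\log\tau)$.
- **A tight trade-off** (Corollary 1). For at most $\sqrt\Delta$ agents, discounted or finite horizons, and running times that are at least quasi-polynomial, known techniques match our lower bound without using locality. In this range, locality improves the best guarantee by at most a constant factor.

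Section 2 discusses earlier work and Section 3 defines the problem. Section 4 constructs the hard environments, which Section 5 analyses. Section 6 gives two extensions, and Section 7 concludes.

## 2. Related Work

Earlier guarantees can be grouped by whether locations interact, whether values change over time, and whether travel matters.

*Static environments.* With independent locations, planning a single traversal is the orienteering problem. It has a $(2+\epsilon)$-approximation on undirected graphs (Chekuri et al., 2012), and a constant-factor approximation has recently been given for directed graphs (arXiv:2612.20885). Krause et al. (2006) and Singh et al. (2009b) use locality to reduce submodular placement and path planning to such additive problems. Our result shows that this approach has no constant-factor counterpart for general continuous patrolling.

*Dynamic environments without travel times.* On a complete graph, choosing one location per agent and step is a partition matroid constraint. A $1-1/e$ fraction of the optimum is then achievable over a finite horizon (Calinescu et al., 2011). Kleinberg and Immorlica (2018) give an approximation scheme when each location's reward is a concave increasing function of the time since its last visit.

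*General submodular path planning.* The recursive greedy algorithm of Chekuri and Pál (2005) has a logarithmic ratio in quasi-polynomial time, and its ratio improves when it is given more time. After work by Rohwedder and Zenklusen (2026) and Rohwedder (2026), a logarithmic ratio has recently been obtained in polynomial time (arXiv:2612.31745). Nearly logarithmic hardness follows from the group Steiner problem (Halperin and Krauthgamer, 2003; Grandoni et al., 2019), and has been transferred to submodular reinforcement learning (Prajapat et al., 2024). In those instances, distant vertices substitute for one another, which is exactly what locality excludes.

*Proof techniques.* Hiding a valuable set from a submodular oracle goes back to Nemhauser and Wolsey (1978) and Mirrokni et al. (2008). Balcan and Harvey (2011) build submodular functions from nearly disjoint sets. Accumulating a factor of $h$ over $h$ levels follows the group Steiner lower bounds (Halperin and Krauthgamer, 2003; Halperin et al., 2007). Our quadratic offsets follow the construction of Sidon sets by Erdős and Turán (1941). Replacing an oracle by list decoding is due to Dobzinski and Vondrák (2012).

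Two ingredients are new. The first is a function that hides a pattern while being almost additive on *every translate* of it. The second is a layout in which the recursive loss arises entirely among repeated visits to the same location.

## 3. Problem Definition

We use the model of Stranders et al. (2013), with locality and temporality holding exactly. Logarithms written $\log$ are to base 2, and $[N]=\{0,\dots,N-1\}$.

### 3.1. The Environment and the Agents

**Definition 1 (Patrol).** Let $G=(V,E)$ be a layout graph with $n$ vertices. At each step $t=0,1,\dots$, each of $M$ agents observes the vertex $v$ that it occupies, producing the *observation* $(v,t)$. It then moves along an edge or waits. A *patrol* specifies these moves from given starting vertices.

We identify a patrol with its set $A$ of observations, and write $A^{<T}$ for those made before step $T$.

### 3.2. The Objective

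An *observation value function* $f$ assigns a real number to each finite set of observations, with $f(\varnothing)=0$. We write $f(A\mid X)=f(A\cup X)-f(X)$. We always assume the first two of the following properties.

**Property 1 (Non-decreasing and submodular).** If $X\subseteq X'$, then $f(A\mid X)\ge f(A\mid X')\ge0$ for every $A$.

**Property 2 (Temporality $\tau$).** If every observation in $A'$ is at least $\tau$ steps later than every observation in $A$, then $f(A\cup A')=f(A)+f(A')$.

**Property 3 (Locality $\delta$).** If every vertex observed in $A$ is at distance at least $\delta$ from every vertex observed in $A'$, then $f(A\cup A')=f(A)+f(A')$.

**Property 4 (Time invariance).** Shifting all observations by the same number of steps does not change $f$.

**Definition 2 (Plain function).** A function satisfying Properties 1 and 2 is *plain* if there are a set of vertices, called *sites*, and a shift-invariant function $\varphi$ on finite sets of integers such that
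$$f(A)=\sum_{\text{sites }v}\varphi\bigl(\{t:(v,t)\in A\}\bigr).$$

A plain function is time-invariant. It has locality $\delta$ for every $\delta>0$, whichever metric is placed on $V$.

**Definition 3 (The agents' objective).** Given a horizon $H\le\infty$ and a discount factor $0<\gamma\le1$, the agents maximise
$$J(A)=\sum_{0\le t<H}\gamma^t\bigl(f(A^{<t+1})-f(A^{<t})\bigr).$$
For $H=\infty$ and $\gamma=1$, we instead use the long-run average $J(A)=\liminf_{T}f(A^{<T})/T$. The objective *looks $D$ steps ahead* if $H\ge2D$ and $\gamma\ge1-1/D$. The optimal value for $M$ agents is denoted by $\mathrm{OPT}_M$.

Except in the long-run average case,
$$J(A)=\mathbb E\,f(A^{<\mathbf T}),\tag{1}$$
where $\mathbf T\le H$ is a random integer with $\Pr[\mathbf T>t]=\gamma^t$ for $t<H$. In these cases, $J$ inherits Properties 1 and 2.

### 3.3. Algorithms

An *oracle algorithm* knows the whole problem except $f$, and may ask for $f(A)$ for any finite set $A$, feasible or not. It has *budget* $Q$ if the sizes of the sets it queries sum to at most $Q$. An algorithm that runs in time $Q$ therefore has budget $Q$. A randomised algorithm has *ratio* $\alpha$ if its patrol always has expected value at least $\mathrm{OPT}_M/\alpha$.

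## 4. Constructing Hard Environments

The construction takes two positive integers: the number of levels $h$ and the length $d$ of the secret. Set $r=100h$, and choose a prime $q$ with $4dr^3\le q\le8dr^3$. Table 1 defines the remaining parameters.

| Symbol | Meaning |
|---|---|
| $m=2rq^3$ | Number of slots in a round |
| $N=rqm$ | Number of slots in a window |
| $\lambda=N/q=rm$ | Normalising factor for one level |
| $B=(r-5)m$ | Number of subregions in a region |
| $g_j=N^j$ | Length of a level-$j$ connector |
| $D_j=rN^j$ | Duration of a level-$j$ subpatrol |
| $\tau_j=r^2N^j$ | Length of a level-$j$ window |

*Table 1: The parameters of the construction, for $0\le j\le h$.*

For $j\ge1$, the slots of a level-$j$ window are level-$(j-1)$ windows, and $D_j=qm\tau_{j-1}$.

### 4.1. Timing Patterns

A *word* is a polynomial $w$ over $\mathbb F_q$ of degree at most $d$ with $w(0)=0$. There are $q^d$ words. We identify $\mathbb F_q$ with $[q]$.

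**Definition 4 (Pattern).** The *pattern* of a word $w$ is the set of integers
$$P_w=\{im+o_w(i):i\in[q]\},\qquad o_w(i)=2qi^2+w(i).$$

Since $0\le o_w(i)<2q^3=m/r$, the pattern consists of $q$ elements of $[qm]$.

**Lemma 1.** *Two distinct translates of $P_w$ share at most one point. If $w\ne w'$, a translate of $P_w$ and a translate of $P_{w'}$ share at most $d$ points.*

*Proof.* Suppose that $P_w+u$ and $P_{w'}+u'$ share two points, where possibly $w=w'$. Let their indices be $i\ne l$ in the first set and $i',l'$ in the second. Then
$$(i-l)m+o_w(i)-o_w(l)=(i'-l')m+o_{w'}(i')-o_{w'}(l').$$
The offset terms on the two sides differ by less than $4q^3\le m$, so $i-l=i'-l'$. The terms involving $w$ and $w'$ differ by less than $2q$, so $i^2-l^2=i'^2-l'^2$. Hence $i=i'$ and $l=l'$.

Every common point therefore has the same index $i$ in both sets, and satisfies $w(i)-w'(i)=u'-u$. If $w=w'$, this gives $u=u'$. Otherwise $w-w'$ is a non-constant polynomial of degree at most $d$, which takes any given value modulo $q$ at most $d$ times. □

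### 4.2. Rewarding Every Translate of a Pattern

We now define a function that combines the values $x\in[0,\frac12]^N$ of the slots of a window. Put
$$z_u=\frac{x_u-x_u^2/r}{q},\qquad s=\sum_{u\in[N]}z_u,\qquad a_P=\sum_{u\in P}z_u .$$
For $0\le a\le\frac12$, put
$$\beta(a)=-\ln(1-y)-y,\qquad\text{where }y=\max(0,a-1/r).$$

**Definition 5 (Combining function).** Let $\mathcal P_w$ be the set of translates of $P_w$ contained in $[N]$. For an additional symbol $\bot$, meaning "no secret", let $\mathcal P_\bot=\varnothing$. For $w$ a word or $\bot$, define
$$\Lambda=s+\sum_{P\in\mathcal P_w}\beta(a_P),\qquad \Gamma_w(x)=\min\left(\tfrac12,\;1-e^{-\Lambda}\right).$$

The function $1-e^{-s}$ treats all slots as partly redundant. The terms $\beta(a_P)$ cancel this redundancy inside each translate of the pattern. Since two slots lie together in at most one translate, it is never cancelled twice.

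**Lemma 2.** *The function $\Gamma_w$ is non-decreasing, with $\Gamma_w(0)=0$. Each of its right partial derivatives is at most $1/q$ and is non-increasing in every coordinate. Moreover:*

1. *If $P\in\mathcal P_w$ and $x_u\ge p\ge0$ for all $u\in P$, then $\Gamma_w(x)\ge p-2/r$.*
2. *We have $\Gamma_\bot(x)\le\psi\bigl(\sum_ux_u/q\bigr)$, where $\psi(a)=a/(1+a/2)$.*

*Proof.* The function $\beta$ is non-negative, non-decreasing and continuously differentiable. It vanishes for $a\le1/r$. For $a>1/r$,
$$\beta''(a)=(1-y)^{-2}=(1+\beta'(a))^2\le4 .$$
Monotonicity and $\Gamma_w(0)=0$ follow.

Write $F=1-e^{-\Lambda}$, and let $\Omega=\{x:F(x)<\frac12\}$. This set is closed under decreasing coordinates, and $s<1$ on it. Let subscripts on $\Lambda$ denote derivatives with respect to $z$, so that
$$\Lambda_u=1+\sum_{P\ni u}\beta'(a_P)\ge1 .$$
Also, $0<z_u'\le1/q$ and $z_u''=-2/(rq)$.

For $u\ne v$, Lemma 1 shows that at most one $P\in\mathcal P_w$ contains both $u$ and $v$. Hence $\Lambda_{uv}\le\Lambda_u\Lambda_v$, and
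$$\frac{\partial^2F}{\partial x_u\partial x_v}=e^{-\Lambda}(\Lambda_{uv}-\Lambda_u\Lambda_v)z'_uz'_v\le0 .$$

For the diagonal terms, note that the translates containing $u$ are disjoint apart from $u$. Each one with $a_P>1/r$ has mass more than $1/r-1/(2q)\ge1/(2r)$ outside $u$. On $\Omega$ there are therefore fewer than $2r$ such translates, and $\Lambda_{uu}\le8r$. Since $q\ge4r^2$,
$$\frac{\partial^2F}{\partial x_u^2}=e^{-\Lambda}\bigl[(\Lambda_{uu}-\Lambda_u^2)(z_u')^2+\Lambda_uz_u''\bigr]\le e^{-\Lambda}\left[\frac{8r}{q^2}-\frac2{rq}\right]\le0 .$$

The first derivatives of $F$ are continuous, and are piecewise differentiable along every coordinate line. They are thus non-increasing in every coordinate on $\Omega$. The right partial derivatives of $\Gamma_w$ equal these positive derivatives on $\Omega$ and vanish outside it. They are therefore non-increasing everywhere, and are bounded by their value $1/q$ at the origin.

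For item 1, put $a=p-p^2/r$ and $y=\max(0,a-1/r)$. Then $\Lambda\ge a+\beta(a)\ge-\ln(1-y)$, so $\Gamma_w(x)\ge y\ge p-2/r$. Item 2 follows from $1-e^{-s}\le s/(1+s/2)$ for $s\ge0$. □

The next lemma shows that a single evaluation says little about the secret.

**Definition 6 (Exposure).** A vector $x$ *exposes* a word $w$ if $s<1$ and $a_P>1/r$ for some $P\in\mathcal P_w$.

**Lemma 3.** *If $x$ does not expose $w$, then $\Gamma_w(x)=\Gamma_\bot(x)$. Every $x$ exposes fewer than $2r$ words.*

*Proof.* If $s\ge1$, both functions equal $\frac12$. If every $a_P\le1/r$, all the terms $\beta(a_P)$ vanish. This proves the first claim.

Now suppose that $x$ exposes $2r$ words, and choose a witnessing translate for each. Any two of these share at most $d$ points, and $z_u\le1/(2q)$ for all $u$. Hence
$$s>2r\cdot\frac1r-\binom{2r}2\frac d{2q}\ge2-\frac{r^2d}{q}\ge1,$$
which contradicts $s<1$. □

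### 4.3. The Observation Value Function

For a finite set $S$ of visit times and $t\in\mathbb Z$, we define the value $y_j(S,t)$ of the window $[t,t+\tau_j)$ recursively:
$$y_0(S,t)=\begin{cases}\frac12&\text{if }S\cap[t,t+\tau_0)\ne\varnothing,\\0&\text{otherwise,}\end{cases}$$
$$y_j(S,t)=\Gamma_w\Bigl(\bigl(y_{j-1}(S,t+u\tau_{j-1})\bigr)_{u\in[N]}\Bigr).$$
Summing over all positions of the top-level window gives
$$\varphi_w(S)=\frac1{\tau_h}\sum_{t\in\mathbb Z}y_h(S,t),\qquad f_w(A)=\sum_{\text{sites }v}\varphi_w\bigl(\{t:(v,t)\in A\}\bigr).\tag{2}$$

**Lemma 4.** *For $w$ a word or $\bot$, the function $f_w$ is plain with temporality $\tau_h$, and $f_w(A)\le|A|/2$.*

*Proof.* We show by induction that $y_j(\cdot,t)$ is non-decreasing and submodular. This is clear for $j=0$, and monotonicity is inherited at each level.

For $j\ge1$, let $S\subseteq S'$ give the input vectors $x\le x'$. A new visit time affects at most one coordinate $u$. By induction, it raises that coordinate by $c$ for $S$ and by $c'$ for $S'$, where $c\ge c'\ge0$. Writing $\mathbf e_u$ for the unit vector, Lemma 2 gives
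$$\Gamma_w(x+c\mathbf e_u)-\Gamma_w(x)\ge\Gamma_w(x+c'\mathbf e_u)-\Gamma_w(x)\ge\Gamma_w(x'+c'\mathbf e_u)-\Gamma_w(x').$$
This proves Property 1.

Shift invariance follows from the sum over $t$. Each term $y_h(S,t)$ depends only on $S\cap[t,t+\tau_h)$ and vanishes when this set is empty, which gives Property 2. Finally, at most $\tau_h|A|$ terms of (2) are non-zero, and each is at most $\frac12$. □

The proof also shows that the incremental value of an observation depends only on observations fewer than $\tau_h$ steps away. Older observations can thus be discarded without error.

### 4.4. The Layout Graph

A *level-0 region* is a single site. For $j\ge1$, a *level-$j$ region* is a row of $B$ level-$(j-1)$ regions. Consecutive subregions are joined end to end by a *level-$(j-1)$ connector*, which is a path of $g_{j-1}$ edges whose inner vertices are not sites.

A level-$j$ region has $B^j$ sites. By induction it has at most $g_j$ edges, because $2B\le N$.

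The *corridor* is a row of $Mr$ level-$h$ regions, joined by level-$h$ connectors of $g_h$ edges. It is a path with at most $2Mrg_h\le M\tau_h$ vertices. We assign $r$ consecutive level-$h$ regions to each agent, and start the agent at their left end.

## 5. Theoretical Analysis

We first show that the secret is worth a factor of $\Omega(h)$. We then show that it cannot be found efficiently, and finally give a matching algorithm.

### 5.1. Solution Quality

**Lemma 5.** *For every word $w$, the $M$ agents have a patrol $A$ of the corridor such that, for all $T$,*
$$f_w(A^{<T})\ge45\,hM\lambda^h\left\lfloor\frac T{2\tau_h}\right\rfloor .$$

*Proof.* Define sets of times by $X_0=\{0\}$ and $X_j=X_{j-1}+\tau_{j-1}P_w$. The proof has three steps.

*Step 1: subpatrols.* In each level-$j$ region, we construct a closed walk of duration $D_j$ from its left end. This walk observes every site of the region on some translate of $X_j$. For $j=0$, the agent simply waits.

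For $j\ge1$, the agent performs $q$ rounds of $m\tau_{j-1}$ steps each. In round $i\in[q]$, it does the following:

1. It waits for $o_w(i)\tau_{j-1}$ steps.
2. It executes the subpatrols of the $B$ subregions from left to right, and returns to the left end.
3. It waits until the round ends.

The first part takes at most $mr\,g_{j-1}$ steps. The second takes at most $B(D_{j-1}+4g_{j-1})=m(r-5)(r+4)g_{j-1}$ steps. Their sum is at most $mr^2g_{j-1}=m\tau_{j-1}$, so they fit into the round.

The second part is identical in every round. The subpatrol of each subregion therefore starts on a translate of $\tau_{j-1}P_w$, as required. Any further observations made on the way can only increase $f_w$.

*Step 2: the value of $X_h$.* Call $\theta\in[\tau_j]$ *good for level $j$* if $\theta\bmod\tau_i\le\tau_i-D_i$ for all $1\le i\le j$. We claim that, for such $\theta$,
$$y_j(X_j+\theta,0)\ge\tfrac12-2j/r .$$
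This holds for $j=0$. For $j\ge1$, write $\theta=u\tau_{j-1}+\theta'$ with $\theta'\in[\tau_{j-1}]$. Then $\theta'$ is good for level $j-1$. Also $u\le N-qm$, so $P_w+u\in\mathcal P_w$. By induction, every slot in $P_w+u$ has value at least $\frac12-2(j-1)/r$. Item 1 of Lemma 2 proves the claim.

Each of the $h$ conditions excludes at most a $1/r$ fraction of $[\tau_h]$. Hence at least $0.99\tau_h$ offsets are good for level $h$, and each gives a window of value at least $0.48$.

*Step 3: the patrol.* Each agent executes the subpatrols of its $r$ regions and returns to its start. This takes at most $r(r+4)g_h\le2\tau_h$ steps, and the agent repeats it with period $2\tau_h$.

Different periods give different windows in Step 2. Each completed period therefore contributes at least $0.99\cdot0.48$ per site. There are $MrB^h$ sites, and $B^h=(1-5/r)^h\lambda^h\ge0.95\lambda^h$. Since $r=100h$, the bound follows. □

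Without the secret, no patrol does nearly as well.

**Lemma 6.** *Let $A$ be a patrol of the corridor by $M'$ agents with arbitrary starting vertices. For all $T$,*
$$f_\bot(A^{<T})\le6\cdot10^4\,M'\lambda^h\,\frac{T+\tau_h}{\tau_h}.$$

*Proof.* Let $S_v$ be the set of times before $T$ at which site $v$ is observed. We may assume that some $S_v$ is non-empty. With $y_j$ defined through $\Gamma_\bot$, put
$$Y_j=\sum_v\sum_{t\in\mathbb Z}y_j(S_v,t),\qquad \nu_j=\bigl|\{(v,t):S_v\cap[t,t+\tau_j)\ne\varnothing\}\bigr| .$$
All these quantities are positive. We first bound $Y_h$ in terms of the $\nu_j$, and then bound the $\nu_j$ by travel time.

By item 2 of Lemma 2,
$$y_j(S_v,t)\le\psi\Bigl(\frac1q\sum_{u\in[N]}y_{j-1}(S_v,t+u\tau_{j-1})\Bigr).$$
The arguments of $\psi$ sum to $\lambda Y_{j-1}$ over all $(v,t)$, and they vanish outside the $\nu_j$ pairs counted above. Since $\psi$ is concave, $Y_j\le\nu_j\,\psi(\lambda Y_{j-1}/\nu_j)$. Equivalently,
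$$\frac{\lambda^j}{Y_j}\ge\frac{\lambda^{j-1}}{Y_{j-1}}+\frac{\lambda^j}{2\nu_j}.$$
Summing over $j$ and applying the Cauchy–Schwarz inequality gives
$$Y_h\le\frac{2\lambda^h}{\sum_{j=1}^h\lambda^j/\nu_j}\le\frac{2\lambda^h}{h^2}\sum_{j=1}^h\frac{\nu_j}{\lambda^j}.\tag{3}$$

Now let $e_i$ be the total number of moves along level-$i$ connectors before step $T$, so that $\sum_ie_i\le M'T$. Suppose that an agent observes $c$ distinct level-$j$ regions within one window. It must then cross at least $c-1$ distinct connectors of level at least $j$ within that window, and crossing a level-$i$ connector takes $g_i$ moves.

At most $T+\tau_h$ windows of length $\tau_j$ meet $[0,T)$, and each move lies in at most $\tau_j$ of them. Since a level-$j$ region has $B^j\le\lambda^j$ sites,
$$\frac{\nu_j}{\lambda^j}\le M'(T+\tau_h)+\tau_j\sum_{i\ge j}\frac{e_i}{g_i}=M'(T+\tau_h)+r^2\sum_{i\ge j}e_iN^{j-i}.$$
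Summing over $j$ gives
$$\sum_{j=1}^h\frac{\nu_j}{\lambda^j}\le hM'(T+\tau_h)+2r^2M'T\le3r^2M'(T+\tau_h).$$
Substituting this into (3), and using $r=100h$ and $f_\bot(A^{<T})=Y_h/\tau_h$, completes the proof. □

### 5.2. Query Complexity

We can now prove the main result. It holds even if the algorithm is given more agents than the optimum with which it is compared.

**Theorem 1.** *There are absolute constants $c_0,C>0$ with the following property. Let $G$ be any connected undirected graph of diameter $\Delta$, and let $1\le M\le M'$. Put $D=\min(\tau,\lfloor\Delta/M\rfloor)$, and suppose that*
$$4\le D\le Q\le2^{D^{c_0}} .$$
*Fix an objective that looks $D$ steps ahead, and a randomised oracle algorithm with budget $Q$ that controls $M'$ agents and may start them anywhere. Then there are starting vertices for $M$ agents, and a plain function with temporality $\tau$, for which $\mathrm{OPT}_M>0$ and the algorithm's patrol $A$ satisfies*
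$$\mathbb E\,J(A)\le C\,\frac{M'}{M}\,\frac{\log\log Q}{\log D}\;\mathrm{OPT}_M .$$

*Proof.* *Parameters.* Let $\ell=\log Q\ge2$ and $d=\lceil4\ell\rceil+2$. There is an absolute constant $c\ge1$ such that $N=2r^2q^4\le\ell^{c}$ whenever $1\le h\le\ell$. Set $c_0=1/(4c)$ and
$$h=\left\lfloor\frac{\log D}{c\log\ell}\right\rfloor-1 .$$
The fraction is at least 4, so $\log D/(2c\log\ell)\le h\le\ell$. Furthermore,
$$\tau_h\le N^{h+1}\le D\le\tau,\qquad q^d\ge4Q^4\ge3r\tau_h^2Q .\tag{4}$$

*Layout.* The corridor has $n'\le M\tau_h\le\Delta$ vertices. We can therefore identify it with a shortest path $v_0,\dots,v_{n'-1}$ in $G$, and declare no other vertex to be a site. Lemma 5 holds in $G$ unchanged.

To transfer Lemma 6, map each vertex $v$ to $v_i$, where $i=\min(\mathrm{dist}_G(v_0,v),n'-1)$. This turns any patrol of $G$ into a patrol of the corridor, and preserves every observation of a site. Since $f_\bot$ is non-decreasing, Lemma 6 also holds in $G$.

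*Hiding the word.* Choose $w$ uniformly at random, and fix the random choices of the algorithm. Consider its run on $f_\bot$, and let $A_\bot$ be the resulting patrol. This run does not depend on $w$.

Computing $f_\bot(X)$ involves at most $|X|\sum_{j=1}^h\tau_j\le2\tau_h|X|$ evaluations of $\Gamma_\bot$ on non-zero vectors. If none of these vectors exposes $w$, then Lemma 3 and induction on the level give $f_w(X)=f_\bot(X)$. All the queries together expose at most $4r\tau_hQ$ words. For every other word, the algorithm also returns $A_\bot$ when it is run on $f_w$.

The patrol $A_\bot$ may itself try many words over time, so we bound its value term by term. Each term $y_h(S_v,t)$ involves at most $\tau_h$ evaluations of the combining function. It therefore differs between $f_w$ and $f_\bot$ with probability at most $2r\tau_h/q^d$. For the first $T$ steps, at most $\tau_hM'T$ terms are non-zero, and each is at most $\frac12$. Hence
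$$\mathbb E_w\,f_w(A_\bot^{<T})\le f_\bot(A_\bot^{<T})+r\tau_hM'T/q^d .$$

When the queries expose $w$, we use the bound $f_w(A^{<T})\le M'T/2$ of Lemma 4. This case adds at most $2r\tau_hQM'T/q^d$ to the expectation. By (4), the two error terms sum to at most $M'T/\tau_h$. Applying Lemma 6 and averaging over the algorithm's choices, we obtain, for every $T$,
$$\mathbb E\,f_w(A^{<T})\le(6\cdot10^4+1)\,M'\lambda^h\,\frac{T+\tau_h}{\tau_h}.\tag{5}$$

*The objective.* Suppose first that (1) applies, and let $K=\mathbb E\lfloor\mathbf T/(2\tau_h)\rfloor$. The objective looks $D\ge\tau_h$ steps ahead, and $\tau_h\ge10^4$. Therefore $K\ge(1-1/\tau_h)^{2\tau_h}\ge\frac18$, and
$$\mathbb E\,\frac{\mathbf T+\tau_h}{\tau_h}\le2K+3\le26K .$$
Lemma 5 and (5) now give
$$\mathrm{OPT}_M\ge45\,hM\lambda^hK\quad\text{for every word }w,\qquad \mathbb E\,J(A)\le1.6\cdot10^6\,M'\lambda^hK .\tag{6}$$
For the long-run average, (6) holds with $K=1/(2\tau_h)$, by Lemma 5, (5) and Fatou's lemma.

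Some word $w$ gives the algorithm no more than its average value. For this word, $\mathbb E\,J(A)=O(M'/(hM))\cdot\mathrm{OPT}_M$. The lower bound on $h$ completes the proof. □

In particular, to match the optimal value of $M$ agents on every plain function, an algorithm needs $\Omega(M\log D/\log\log Q)$ agents of its own.

### 5.3. Computational Complexity

The difficulty persists when the algorithm can inspect the function. We call $f$ *explicit* if it is supplied as a program that computes $f(A)$ to $k$ binary digits. Its running time must be bounded by a fixed polynomial in its own length, the length of its input, $\tau$ and $k$.

We use two published results.

- **List decoding** (Guruswami and Sudan, 1999). Given $p$ distinct points of $\mathbb F_q^2$ and an integer $t>\sqrt{dp}$, all polynomials of degree at most $d$ that pass through at least $t$ of the points can be listed in time polynomial in $p$ and $q$.
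- **Isolation** (Valiant and Vazirani, 1986). In randomised polynomial time, one can add parity constraints to a satisfiable formula on $d$ variables so that, with probability $\Omega(1/d)$, exactly one satisfying assignment remains.

**Theorem 2.** *Consider one agent on a path of at most $\tau$ vertices, an explicit plain function with temporality $\tau$, and the objective with $H=\infty$ and $\gamma=1-1/\tau$. An algorithm is required to output only the first $\tau^2$ steps of its patrol, in randomised time polynomial in $\tau$ and the input length.*

1. *No such algorithm has a constant ratio unless $\mathrm{NP}=\mathrm{RP}$.*
2. *For some constant $c_1>0$, no such algorithm has ratio $c_1\log\tau/\log\log\tau$ for all large $\tau$, unless 3-SAT on $d$ variables can be solved in randomised time $2^{o(d)}$.*

*Proof.* Let $\Phi$ be a Boolean formula on $d$ variables with at most one satisfying assignment. Encode an assignment $\sigma$ as the word $w_\sigma(i)=\sum_{l=1}^d\sigma_li^l$. Let $w=w_\sigma$ if $\sigma$ satisfies $\Phi$, and let $w=\bot$ if no assignment does. We take the corridor with $M=1$, the function $f_w$, and $\tau=\tau_h$.

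*Evaluating $f_w$ from $\Phi$.* Consider a rational input $x$ to $\Gamma_w$. If $s\ge1$, the output is $\frac12$. Otherwise, call a slot $u$ *heavy* if $z_u\ge1/(2rq)$. There are at most $2rq$ heavy slots. If $a_P>1/r$ for a translate $P$ of some pattern, then the heavy slots of $P$ have mass more than $1/(2r)$. There are thus more than $q/r$ of them.

For each shift $u\in[-N,N]$, form the set of points $(i,y)\in[q]^2$ for which $u+im+2qi^2+y$ is a heavy slot. There are at most $2rq$ such points. Since $q>2dr^3$, we have $q/r>\sqrt{2rqd}$. List decoding therefore produces, in polynomial time, a list that contains every word exposed by $x$.

The program tests whether a listed word encodes a satisfying assignment. If one does, it evaluates $\Gamma_w(x)$ from Definition 5. If none does, it evaluates $\Gamma_\bot(x)$, which is correct by Lemma 3.

By Lemma 2, rounding errors grow by a factor of at most $N/q$ per level. Keeping $O(\log(\tau|A|))$ additional digits therefore suffices to evaluate (2). Thus $f_w$ is explicit, and its program can be written down without knowing $w$.

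*Recovering the assignment.* Suppose that $\Phi$ has a satisfying assignment, and that a patrolling algorithm has ratio $\alpha\le h/(2\cdot10^5)$. With probability at least $1/(2\alpha)$, its patrol has value at least $\mathrm{OPT}_1/(2\alpha)$. By (6), this value is at least $4.5\cdot10^6\lambda^hK$. The steps after the first $\tau^2$ contribute at most $\tau e^{-\tau}<1$.

Use the program to compute the value of the first $\tau^2$ steps to within 1. If it never encounters the satisfying assignment, it behaves exactly as it would for $f_\bot$. By Lemma 6 and the bound on $\mathbb E\,\mathbf T$ preceding (6), it then returns at most $1.6\cdot10^6\lambda^hK+1$. This is a contradiction, so the evaluation finds the assignment.

For an arbitrary 3-SAT formula, apply isolation and run this procedure, stopping the patrolling algorithm if it exceeds its time bound. Repeat $O(d\alpha)$ times, and accept only if a satisfying assignment is found.

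For item 1, take $h$ to be a sufficiently large constant, so that $\tau$ is polynomial in $d$. For item 2, take $h=\lceil\sqrt d\,\rceil$. Then $\tau=2^{O(\sqrt d\log d)}$ and $\log\tau/\log\log\tau=O(h)$, so the condition on $\alpha$ holds when $c_1$ is small enough. □

### 5.4. A Matching Algorithm

The upper bound combines recursive greedy (Chekuri and Pál, 2005) with sequential allocation (Fisher et al., 1978; Singh et al., 2009a). We include the proof to show that it needs no locality.

**Proposition 1.** *Let $G$ be connected and undirected with diameter $\Delta\ge1$, let $f$ satisfy Properties 1 and 2, and put $D=\min(\tau,\Delta)$. For an integer $b\ge2$, let $k=\lceil\log_bD\rceil$. For finite $H$, a deterministic oracle algorithm achieves ratio $2k+4$ in time $\mathrm{poly}(n,M,H)\cdot(bn^b)^k$.*

*For time-invariant $f$, $H=\infty$ and $\gamma<1$, the same holds with twice the ratio, and with $1/(1-\gamma)$ in place of $H$.*

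*Proof.* *Short walks.* Fix a set $X$ of observations and a time interval of at most $b^k$ steps, together with the vertices occupied at its two ends. We count the observation at the start of the interval but not the one at its end. We claim that $J(\cdot\mid X)$ can be maximised over such walks within a factor of $k+1$.

For $k=0$ there is nothing to choose. Otherwise, split the interval into at most $b$ parts of at most $b^{k-1}$ steps. Try every feasible sequence of vertices at the split points. For each sequence, solve the parts recursively in order, adding earlier solutions to $X$. Return the best result.

Consider the sequence used by an optimal walk $O=\bigcup_iO_i$, and let $A=\bigcup_iA_i$ be the walk found for it. By induction and submodularity,
$$k\,J(A\mid X)\ge\sum_iJ(O_i\mid X\cup A)\ge J(O\mid X)-J(A\mid X).\tag{7}$$
This proves the claim. The recursion makes $O((bn^b)^k)$ calls.

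*Whole patrols.* Divide time into blocks of $D$ steps. For $p\in\{0,1\}$, call the blocks of parity $p$ *active*, and let $J_p$ count only the observations in active blocks. For one choice of $p$, an optimal patrol $O$ has $J_p(O)\ge\mathrm{OPT}_M/2$. We try both.

If $D=\Delta$, an agent can reach any vertex during an inactive block. We therefore choose one walk for each agent and active block in turn. Each choice maximises the marginal value of $J_p$ within a factor of $k+1$, by trying all permitted end vertices.

If $D=\tau$, then $J_p$ and its marginal values are additive over active blocks, by Property 2. We choose one entire patrol for each agent in turn. For every block and pair of end vertices, we compute a walk as above. Dynamic programming over the block boundaries then maximises the agent's marginal value within a factor of $k+1$.

In both cases, the argument of (7) gives $(k+1)J_p(A)\ge J_p(O)-J_p(A)$. The ratio is thus at most $2(k+2)$.

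*Infinite horizon.* Let $a$ be the largest value of a single observation. By time invariance, $\mathrm{OPT}_M\ge\gamma^na$. The steps from $H'$ onwards contribute at most $Ma\gamma^{H'}/(1-\gamma)$ to any patrol. This is at most $\mathrm{OPT}_M/2$ for
$$H'=n+\left\lceil\frac1{1-\gamma}\ln\frac{2M}{1-\gamma}\right\rceil,$$
so it suffices to plan for horizon $H'$. □

**Corollary 1.** *Let $G$ be any connected undirected graph of diameter $\Delta\ge1$, let $M\le\sqrt\Delta$, and put $D=\min(\tau,\Delta)$. Fix an objective that looks $D$ steps ahead, with $H<\infty$ or $\gamma<1$. Let $Z=nH$ if $H<\infty$, and $Z=n/(1-\gamma)$ otherwise.*

*There is an absolute constant $C'$ such that, whenever $\log Q\ge C'\log^3Z$, the best worst-case ratio of an oracle algorithm running in time $Q$ is*
$$\Theta\left(1+\frac{\log D}{\log\log Q}\right).$$
*This holds both for the plain functions with temporality $\tau$ and for all time-invariant functions with temporality $\tau$. For finite $H$, it also holds for all functions satisfying Properties 1 and 2.*

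*Proof.* For the upper bound, apply Proposition 1 with $b=\max(2,\lfloor(\log Q)^{1/4}\rfloor)$. The logarithm of the running time is $O(b\log^2Z)$, which is at most $\log Q$ when $C'$ is large enough.

For the lower bound, let $D'=\min(\tau,\lfloor\Delta/M\rfloor)$, so that $\lfloor\sqrt D\rfloor\le D'\le D\le Q$. If $D'<4$ or $Q>2^{(D')^{c_0}}$, the claimed ratio is a constant. Otherwise, apply Theorem 1 with $M'=M$. □

## 6. Further Extensions

### 6.1. Agents That Cannot Wait

Some vehicles must move at every step, and the lower bounds hold for them as well. Since $r$ is even, every $D_j$ and $\tau_j$ is even. Every closed walk on a path also uses an even number of moves. Each wait in Lemma 5 therefore has even length, and can be replaced by moving back and forth along one edge. The bounds on the algorithm's value are unaffected, because its patrols are only restricted further.

### 6.2. Faster Agents

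Suppose that the algorithm's agents may cross $\kappa\ge1$ edges between consecutive observations. The only change in Lemma 6 is that $\sum_ie_i\le\kappa M'T$, so the bound in Theorem 1 grows by a factor of at most $\kappa$. Hence a constant increase in speed, like a constant increase in the size of the team, changes the lower bound by only a constant factor.

## 7. Conclusions and Future Work

In this paper, we showed that submodularity, locality and temporality do not suffice for efficient constant-factor patrolling. This remains so with independent, identical and time-invariant sites. In the oracle model, for small teams and running times that are at least quasi-polynomial, the best guarantee is determined by the diameter of the layout, the temporality and the time available. Locality plays no part in it.

Two questions remain open. First, our trade-off is not tight for polynomial time. When $n$ and $\min(\tau,\Delta)$ are polynomially related, a doubly logarithmic factor separates our lower bound from the logarithmic ratio available through submodular orienteering. Second, our hard functions reward precise timing and are not derived from a statistical model. We do not know whether a similar bound holds for the entropy of stationary Gaussian processes. Our results do show that a constant-factor guarantee for that objective would have to use more than the four properties considered here.
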